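\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\hIG}{\widehat{IG}_m}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Gini estimation under general gamma mixtures:\\ sharp bias bounds and exact unbiasedness\\ beyond the gamma family}
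\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The U-statistic estimator of the $m$th Gini index is unbiased for gamma populations, and its bias has been computed for finite gamma mixtures with a common rate. We allow arbitrary rates and study how large the bias can be and when it vanishes. For all $n\geqslant m\geqslant2$ we find the exact supremum of the bias, which is $n^{-n/(n-1)}$ for the Gini coefficient, and the sharp lower bound $-\mathrm{CV}^2/n$, where $\mathrm{CV}$ is the coefficient of variation. We prove that a finite gamma mixture has zero bias for infinitely many sample sizes only if it is a gamma distribution. We then show that this converse fails for continuous mixtures: for every $m\geqslant2$ there is a continuum of non-gamma mixtures of gamma distributions under which the estimator is exactly unbiased for every sample size. In particular, unbiasedness of the sample Gini coefficient does not characterize the gamma family.
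\end{abstract}

\section{Introduction}

A population made up of several income groups is often modelled by a mixture, and gamma components are a standard choice \citep{CG2008}. Inequality in such a population can be summarized by the Gini coefficient or, more generally, by the $m$th Gini index of \cite{GR2024}, which is the expected range of $m$ incomes divided by their expected total. The usual estimator of this index is a ratio, so one expects it to be biased in small samples \citep{Deltas2003}.

Gamma populations are an exception. \cite{Baydil2025} proved that the bias is then zero for $m=2$, and \cite{VSm} proved it for all $m$; see also \cite{Shih2025} and \cite{VSlin}. For finite gamma mixtures with a common rate, the expectation of the estimator was computed by \cite{VSmix} for $m=2$ and by \citet[Theorem 3.4]{VSQ2026} for all $m$. The latter paper, which is our starting point, deduces an asymptotic lower bound for the bias and asymptotic unbiasedness, and leaves distinct rates for future work. \cite{VQ2026} extended the formula to a larger class of indices and to the variance, again with a common rate. For general populations, \cite{DYZ2025} and \cite{VStilt} expressed such expectations as integrals over exponential tilts of the population. \cite{VStilt} also showed that only gamma densities are merely rescaled by tilting, and asked how far unbiasedness extends outside the gamma family.

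These formulas evaluate the bias for a given population. Our objective is to find its extreme values and to decide when it vanishes, with no restriction on the rates. We prove the following for every $m\geqslant2$.
\begin{enumerate}
\item For each sample size $n\geqslant m$, the supremum of the bias over all positive populations with finite mean is the maximum of an explicit polynomial, and the bias is at least $-\mathrm{CV}^2/n$. Both bounds are sharp already for two-component mixtures with a common rate (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For a finite gamma mixture with arbitrary shapes and rates that is not itself a gamma distribution, the bias is nonzero and of constant sign for all large $n$ (Theorem \ref{thm:finite}).
\item There are continuous gamma mixtures that are not gamma distributions and have zero bias for every $n\geqslant m$ (Theorem \ref{thm:main}).
\end{enumerate}
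The third statement is the main result. To our knowledge all three are new even for $m=2$.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:bias} records the bias formula for arbitrary rates. Section \ref{sec:bounds} proves the sharp bounds. Sections \ref{sec:finite} and \ref{sec:cont} treat unbiasedness under finite and continuous mixtures, respectively. Section \ref{sec:end} closes with open questions.

\section{Preliminaries and definitions}\label{sec:prelim}

Fix an integer $m\geqslant2$. For $\bm x\in[0,\infty)^m$ put
\[
R(\bm x)=\max_r x_r-\min_r x_r,\qquad S(\bm x)=x_1+\cdots+x_m .
\]
Let $X,X_1,X_2,\ldots$ be iid non-negative random variables with distribution function $F$ and mean $\mu\in(0,\infty)$, and let $\bm X=(X_1,\ldots,X_m)$. The $m$th Gini index is
\begin{equation}\label{eq:IG}
IG_m(F)=\frac{\E[R(\bm X)]}{m\mu}
=\frac1{m\mu}\int_0^\infty\big[1-F^m(t)-\{1-F(t)\}^m\big]\dd t .
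\end{equation}
It is scale invariant, and $IG_2$ is the Gini coefficient $G$. For $n\geqslant m$, with $\overline X$ the mean of $X_1,\ldots,X_n$, the estimator is
\[
\hIG=\frac1{m\overline X}\binom nm^{-1}\sum_{1\leqslant i_1<\cdots<i_m\leqslant n}R(X_{i_1},\ldots,X_{i_m}),
\]
and $\hIG=0$ if $\overline X=0$. Since $0\leqslant R\leqslant S$, both $IG_m$ and $\hIG$ lie in $[0,1]$. We write
\[
\Bias_n(F)=\E[\hIG]-IG_m(F).
\]

\begin{definition}
The distribution $\Gam(\alpha,\lambda)$, with shape $\alpha>0$ and rate $\lambda>0$, has density $\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$ on $(0,\infty)$. Its $m$th Gini index is denoted by $c(\alpha)$. A \emph{gamma mixture} is an average of these distributions with respect to a probability law for $(\alpha,\lambda)$. It is \emph{finite} if it equals $\sum_{j=1}^k\pi_j\Gam(\alpha_j,\lambda_j)$ with all $\pi_j>0$, and it then has a \emph{common rate} if $\lambda_1=\cdots=\lambda_k$.
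\end{definition}

\begin{definition}
Let $L(z)=\E[e^{-zX}]$ for $z\geqslant0$, and let $z(u)$ be the inverse of this decreasing function. The \emph{tilted distribution} $F_z$ is given by $\mathrm{d}F_z(x)=e^{-zx}\dd F(x)/L(z)$. Its mean is $\mu_z=-L'(z)/L(z)$, and its index is
\begin{equation}\label{eq:g}
g(z)=IG_m(F_z)=\frac{\E[R(\bm X)e^{-zS(\bm X)}]}{\E[S(\bm X)e^{-zS(\bm X)}]}.
\end{equation}
\end{definition}

\section{Bias of the estimator under arbitrary rates}\label{sec:bias}

The next identity is a case of Corollary 1 of \cite{DYZ2025}; for $m=2$ it is also Theorem 3.2 of \cite{VStilt}. We include the short proof.

\begin{proposition}\label{prop:tilt}
For $n\geqslant m$,
\[
\E[\hIG]=\int_{\mathbb P(X=0)}^1 n u^{n-1}g(z(u))\dd u .
\]
In particular, if $X>0$ almost surely, then
\begin{equation}\label{eq:bias}
\Bias_n(F)=\int_0^1nu^{n-1}\{g(z(u))-g(0)\}\dd u .
\end{equation}
\end{proposition}
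\begin{proof}
By exchangeability, the identity $1/s=\int_0^\infty e^{-zs}\dd z$ and Tonelli's theorem,
\[
\E[\hIG]=\frac nm\int_0^\infty\E\big[R(\bm X)e^{-z(X_1+\cdots+X_n)}\big]\dd z
=n\int_0^\infty L^n(z)\mu_z\,g(z)\dd z .
\]
Now substitute $u=L(z)$.
\end{proof}

\begin{remark}
For a finite gamma mixture put $\pi_j(z)=\pi_j\{\lambda_j/(\lambda_j+z)\}^{\alpha_j}$. With $\gamma$ the lower incomplete gamma function,
\[
L(z)=\sum_{j=1}^k\pi_j(z),\qquad
H(z,t):=L(z)F_z(t)=\sum_{j=1}^k\pi_j(z)\frac{\gamma(\alpha_j,(\lambda_j+z)t)}{\Gamma(\alpha_j)} .
\]
Hence
\[
\E[\hIG]=\frac nm\int_0^\infty\!\!\int_0^\infty L^{n-m}\big\{L^m-H^m-(L-H)^m\big\}\dd t\dd z .
\]
For a common rate, expanding the powers and integrating in $z$ gives Theorem 3.4 of \cite{VSQ2026}. For a single gamma distribution $g$ is constant, and \eqref{eq:bias} gives the known unbiasedness.
\end{remark}

\section{Sharp finite-sample bounds for the bias}\label{sec:bounds}

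In this section $X>0$ almost surely, and $F$ need not be a gamma mixture. Define
\[
\psi(q)=\frac{1-q^m-(1-q)^m}{m(1-q)}=\frac{1+q+\cdots+q^{m-1}-(1-q)^{m-1}}m,\qquad 0\leqslant q\leqslant1 .
\]
This polynomial increases strictly from $0$ to $1$. For $q<1$ it is the index of the law with mass $q$ at $0$ and mass $1-q$ at $1$. Define also
\begin{align}
b_{n,m}(q)&=\int_0^1nu^{n-1}\psi(\min\{1,q/u\})\dd u-\psi(q)\label{eq:b}\\
&=\frac1m\sum_{i=1}^{m-1}\left\{1-(-1)^i\binom{m-1}i\right\}\frac{i\,(q^i-q^n)}{n-i}.\notag
\end{align}
The second line follows by integrating each monomial of $\psi$. Let $T$ have density $\{1-F(t)\}/\mu$ on $(0,\infty)$, and put $Q=F(T)$.

\begin{lemma}\label{lem:dom}
We have $g(0)=\E[\psi(Q)]$ and $g(z)\leqslant\E[\psi(\min\{1,Q/L(z)\})]$ for all $z\geqslant0$.
\end{lemma}
\begin{proof}
Let $T_z$ have density $\{1-F_z(t)\}/\mu_z$. By \eqref{eq:IG}, $g(z)=\E[\psi(F_z(T_z))]$. The ratio of the density of $T_z$ to that of $T$ is proportional to $\E[e^{-zX}\mid X>t]$, which is non-increasing in $t$. Since $\psi\circ F_z$ is non-decreasing, Chebyshev's covariance inequality gives $g(z)\leqslant\E[\psi(F_z(T))]$. Finally, $F_z\leqslant\min\{1,F/L(z)\}$.
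\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\geqslant m$ and every $F$ on $(0,\infty)$ with finite mean,
\[
\Bias_n(F)\leqslant\E[b_{n,m}(Q)]\leqslant\max_{0\leqslant q\leqslant1}b_{n,m}(q).
\]
The last quantity equals the supremum of $\Bias_n$ over two-component gamma mixtures with a common rate.
\end{theorem}
\begin{proof}
The inequalities follow from \eqref{eq:bias}, \eqref{eq:b} and Lemma \ref{lem:dom}.

For sharpness, we first check that $c(\alpha)\to1$ as $\alpha\to0$. We have $S-R\leqslant2\sum_{i<j}\min\{x_i,x_j\}\leqslant2\sum_{i<j}\sqrt{x_ix_j}$, and so
\[
1-c(\alpha)\leqslant\frac{(m-1)\,\Gamma^2(\alpha+1/2)}{\alpha\,\Gamma^2(\alpha)}\longrightarrow0 .
\]
Fix $q\in(0,1)$ and let $F^{(\lambda)}=q\Gam(1/\lambda,\lambda)+(1-q)\Gam(\lambda,\lambda)$. Let $Y_i\in\{0,1\}$ indicate that $X_i$ comes from the second component. As $\lambda\to\infty$, $\E|X_i-Y_i|\to0$, and therefore $IG_m(F^{(\lambda)})\to\psi(q)$.

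The event $Y_1=\cdots=Y_n=0$ contributes $q^nc(1/\lambda)\to q^n$ to $\E[\hIG]$, because on this event the sample is a gamma sample. The estimator is bounded, and it is continuous away from the origin. The contribution of the complementary event therefore tends to the expectation of the estimator computed from $Y_1,\ldots,Y_n$. By Proposition \ref{prop:tilt}, that expectation is $\int_q^1nu^{n-1}\psi(q/u)\dd u$. Thus $\Bias_n(F^{(\lambda)})\to b_{n,m}(q)$.
\end{proof}

\begin{corollary}\label{cor:gini}
For $m\in\{2,3\}$,
\[
\Bias_n(F)\leqslant\frac{G-G^n}{n-1}\leqslant n^{-n/(n-1)} .
\]
For each $q\in(0,1)$ there are two-component mixtures with a common rate along which $G\to q$ and $\Bias_n\to(q-q^n)/(n-1)$. In particular, the supremum of the bias is $n^{-n/(n-1)}$.
\end{corollary}
\begin{proof}
Here $\psi(q)=q$, so $\E[Q]=G$. The function $b_{n,m}(q)=(q-q^n)/(n-1)$ is concave, with maximum at $q=n^{-1/(n-1)}$. Apply Jensen's inequality, and use the mixtures $F^{(\lambda)}$.
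\end{proof}

The lower bound rests on a covariance identity of the kind used for ratio estimators by \cite{HR1954}.

\begin{theorem}\label{thm:lower}
Suppose that $\mathrm{CV}^2=\Var(X)/\mu^2$ is finite. For all $n\geqslant m$,
\[
-\frac{\mathrm{CV}^2}n\leqslant\Bias_n(F)\leqslant\frac{2\,\mathrm{CV}^2}n .
\]
For each $n$ and $m$, the infimum of $n\Bias_n/\mathrm{CV}^2$ over two-component gamma mixtures with a common rate equals $-1$.
\end{theorem}
\begin{proof}
Put $W=\overline X/\mu$ and $V=W\,\hIG$. Then $\E[W]=1$, $\Var(W)=\mathrm{CV}^2/n$ and $\E[V]=IG_m$. Since $\hIG-V=V(1-W)+\hIG(1-W)^2$,
\[
\Bias_n(F)=-\Cov(V,W)+\E\big[\hIG(1-W)^2\big].
\]
The last term lies in $[0,\Var(W)]$. The variables $W\pm V$ are U-statistics with kernels $(S\pm R)/(m\mu)$, and these kernels are non-decreasing in each argument. Hence $\E[W\pm V\mid X_i]$ is non-decreasing in $X_i$, and $\Cov(W\pm V,X_i)\geqslant0$ for each $i$. It follows that $|\Cov(V,W)|\leqslant\Var(W)$, which proves both inequalities.

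Now let $X$ equal $x>1$ with probability $\varepsilon$ and $1$ otherwise. A sample with exactly one value $x$ has $\hIG=(x-1)/(n-1+x)$, and $IG_m=\varepsilon(x-1)+O(\varepsilon^2)$. Therefore
\[
\Bias_n=-\frac{\varepsilon(x-1)^2}{n-1+x}+O(\varepsilon^2),\qquad \mathrm{CV}^2=\varepsilon(x-1)^2+O(\varepsilon^2).
\]
Letting $\varepsilon\to0$ and then $x\downarrow1$ gives $n\Bias_n/\mathrm{CV}^2\to-1$. As $\lambda\to\infty$, the mixtures $(1-\varepsilon)\Gam(\lambda,\lambda)+\varepsilon\Gam(\lambda x,\lambda)$ converge weakly to this two-point law, together with their first two moments. Their bias and $\mathrm{CV}$ thus converge as well.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} is a finite-sample form of the asymptotic lower bound and the asymptotic unbiasedness in Sections 4 and 5 of \cite{VSQ2026}, and it needs no assumption on the rates. We do not claim that the constant $2$ is optimal.
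\end{remark}

\section{Unbiasedness under finite gamma mixtures}\label{sec:finite}

We first show that, among finite gamma mixtures, $g$ is constant only for gamma distributions. The first lemma uses a classical sign-change argument \citep[cf.][]{KN1963}.

\begin{lemma}\label{lem:real}
Let $\bm Z=(Z_1,\ldots,Z_m)$ have iid $\Gam(\alpha,1)$ coordinates, and put $U=R(\bm Z)-c(\alpha)S(\bm Z)$. Then $\E[UZ_1^\beta]\neq0$ for all real $\beta>0$ with $\beta\neq1$.
\end{lemma}
\begin{proof}
Let $\chi(x)=\E[U\mid Z_1=x]$. Its derivative
\[
\chi'(x)=\mathbb P(Z_1\leqslant x)^{m-1}-\mathbb P(Z_1>x)^{m-1}-c(\alpha)
\]
is strictly increasing, so $\chi$ is strictly convex. We have $\E[U]=0$, and $U/S(\bm Z)$ is independent of $S(\bm Z)$. Hence $\E[US(\bm Z)]=0$, and $\E[UZ_1]=0$ by symmetry. Thus $\E[\chi(Z_1)l(Z_1)]=0$ for every affine function $l$.

It follows that $\chi$ changes sign at least twice. By strict convexity there are $0<x_1<x_2$ such that $\chi<0$ on $(x_1,x_2)$ and $\chi>0$ outside $[x_1,x_2]$. Let $l$ be the affine function that agrees with $x^\beta$ at $x_1$ and $x_2$. Then $(\beta-1)\{x^\beta-l(x)\}\chi(x)>0$ except at these two points. Taking expectations gives $(\beta-1)\E[UZ_1^\beta]>0$.
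\end{proof}

\begin{lemma}\label{lem:rigid}
If $F$ is a finite gamma mixture and $g$ is constant on $[0,\infty)$, then $F$ is a gamma distribution.
\end{lemma}
\begin{proof}
Let $\alpha=\min_j\alpha_j$. For any real $\lambda$, the density of $F$ can be written as
\[
f(x)=Cx^{\alpha-1}e^{-\lambda x}\{1+\eta(x)\},\qquad
1+\eta(x)=\sum_{j=1}^kC_jx^{\alpha_j-\alpha}e^{(\lambda-\lambda_j)x},
\]
where $C,C_j>0$ and $\sum_{j:\alpha_j=\alpha}C_j=1$. Expanding the exponentials writes $\eta$ as a convergent series in positive real powers of $x$, with finitely many exponents in each bounded interval. Choose
\[
\lambda=\sum_{j:\alpha_j=\alpha}C_j\lambda_j-\sum_{j:\alpha_j=\alpha+1}C_j ,
\]
so that the coefficient of $x^1$ vanishes. If $\eta\equiv0$, then $f$ is a gamma density.

Otherwise $\eta(x)\sim ax^\beta$ as $x\to0$, with $a\neq0$, $\beta>0$ and $\beta\neq1$. Moreover, $|\eta(x)|\leqslant C'x^\beta e^{C'x}$ on $(0,\infty)$ for some $C'$. For large $t=\lambda+z$, the law $F_z$ rescaled by $t$ has density proportional to $x^{\alpha-1}e^{-x}\{1+\eta(x/t)\}$. Since its index is $g(0)$,
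\[
\E\Big[\{R(\bm Z)-g(0)S(\bm Z)\}\prod_{r=1}^m\{1+\eta(Z_r/t)\}\Big]=0 .
\]
Letting $t\to\infty$ gives $g(0)=c(\alpha)$ by dominated convergence. Now subtract $\E[U]=0$, multiply by $t^\beta$ and let $t\to\infty$ again. Dominated convergence gives $ma\,\E[UZ_1^\beta]=0$, which contradicts Lemma \ref{lem:real}.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $F$ be a finite gamma mixture, with arbitrary shapes and rates, that is not a gamma distribution. Then there is a least integer $r\geqslant1$ with $g^{(r)}(0)\neq0$, and
\[
\Bias_n(F)=\frac{g^{(r)}(0)}{(\mu n)^r}+O(n^{-r-1}).
\]
Consequently, for a finite gamma mixture $F$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Bias_n(F)=0$ for infinitely many $n$;
\item[(ii)] $\Bias_n(F)=0$ for all $n\geqslant m$;
\item[(iii)] $F$ is a gamma distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:g}, $g$ extends analytically to $(-\min_j\lambda_j,\infty)$. It is not constant by Lemma \ref{lem:rigid}, so $r$ exists. Since $g$ is bounded and $z(u)=(1-u)/\mu+O((1-u)^2)$ as $u\uparrow1$,
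\[
g(z(u))-g(0)=\frac{g^{(r)}(0)}{r!\,\mu^r}(1-u)^r+O\big((1-u)^{r+1}\big),\qquad 0<u\leqslant1 .
\]
Insert this in \eqref{eq:bias} and use $\int_0^1nu^{n-1}(1-u)^r\dd u=r!\,n!/(n+r)!$. This proves the expansion, and hence that (i) implies (iii). By \eqref{eq:bias}, (iii) implies (ii), which implies (i).
\end{proof}

\begin{remark}
A single sample size is not enough in (i). Fix $n$ and consider common-rate mixtures with $0<\pi_1<1$ and $\alpha_1<\alpha_2$. None of them is a gamma distribution. The bias is continuous on this connected parameter set, and it takes both signs by Theorems \ref{thm:upper} and \ref{thm:lower}. It therefore vanishes somewhere.
\end{remark}

\section{Unbiasedness under continuous gamma mixtures}\label{sec:cont}

Lemma \ref{lem:real} says that a perturbation of a gamma density by a real power $x^\beta$, with $\beta>0$ and $\beta\neq1$, changes the index to first order. We show that this fails for certain shapes $\alpha$ and imaginary exponents $\beta=\ii\omega$. We then correct the perturbation with higher harmonics so that $g$ becomes exactly constant. The scheme follows the Lyapunov--Schmidt approach to Hopf bifurcation \citep[cf.][]{CR1977}, and log-periodic solutions are familiar from other characterization problems \citep{KLR1973}.

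Write $\br t=1+|t|$. We use two standard results. The first is Schauder's theorem: a continuous map of a non-empty compact convex subset of a Banach space into itself has a fixed point. The second is Stirling's formula: uniformly for $x,x'$ in compact subsets of $(0,\infty)$,
\begin{gather}
|\Gamma(x+\ii y)|\asymp\br y^{x-1/2}e^{-\pi|y|/2},\qquad y\in\mathbb R,\label{eq:st1}\\
\Gamma(x'+\ii y)/\Gamma(x+\ii y)=(\ii y)^{x'-x}\{1+O(1/y)\},\qquad y\geqslant1.\label{eq:st2}
\end{gather}
Complex powers and $\Log$ refer to principal branches.

\subsection{Gamma integrals with complex shapes}

Put
\[
\ell=2\lfloor m/2\rfloor,\qquad \nu=\frac1{\ell-1},\qquad \alpha_*=1+\nu,\qquad \delta=\delta(\alpha)=(\ell-1)(\alpha-1).
\]
From now on $\alpha\in\mathcal J=[1+\nu,1+2\nu]$, that is, $1\leqslant\delta\leqslant2$. Constants in this subsection and the next depend only on $m$. For $\bm\tau\in\mathbb R^m$ let $a_r=\alpha+\ii\tau_r$ and $\tau_+=\tau_1+\cdots+\tau_m$, and define
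\begin{align*}
\Lambda(\bm\tau)&=\int_{(0,\infty)^m}\{R(\bm x)-c(\alpha)S(\bm x)\}\prod_{r=1}^mx_r^{a_r-1}e^{-x_r}\dd\bm x,\\
\Lambda_0(\bm\tau)&=\int_{(0,\infty)^m}S(\bm x)\prod_{r=1}^mx_r^{a_r-1}e^{-x_r}\dd\bm x,\\
M_j(a_1,\ldots,a_j)&=\int_{(0,\infty)^j}\min\{x_1,\ldots,x_j\}\prod_{r=1}^jx_r^{a_r-1}e^{-x_r}\dd\bm x .
\end{align*}
The functions $\Lambda$ and $\Lambda_0$ are symmetric in $\bm\tau$, and bounded and continuous in $(\alpha,\bm\tau)$. Replacing $\bm\tau$ by $-\bm\tau$ conjugates them. Also, $\Lambda(\bm0)=0$ and $\Lambda_0(\bm0)=m\alpha\Gamma^m(\alpha)$.

\begin{lemma}\label{lem:M}
For $1\leqslant j\leqslant m$ we have $|M_j(a_1,\ldots,a_j)|\leqslant|\Gamma(a_1+\cdots+a_j+1)|$. For $j\geqslant2$,
\begin{equation}\label{eq:rec}
M_j(a_1,\ldots,a_j)=\Gamma(a_1)M_{j-1}(a_2,\ldots,a_j)-\Gamma(a_1+\cdots+a_j+1)\,J_j,
\end{equation}
where
\begin{equation}\label{eq:J}
J_j=\frac{j^{\,j-1-(a_1+\cdots+a_j)}}{(j-1)\,a_1^{\,j}}+O\Big(|a_1|^{-j-1}\prod_{r=2}^j|a_r|^{j+1}\Big).
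\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta_j$ be the simplex of non-negative vectors with $j$ coordinates and sum $1$. We give it Lebesgue measure in its first $j-1$ coordinates, of total mass $1/(j-1)!$. Writing $\bm x=s\bm v$ with $\bm v\in\Delta_j$ gives
\[
M_j=\Gamma(a_1+\cdots+a_j+1)\int_{\Delta_j}\min_rv_r\prod_rv_r^{a_r-1}\dd\bm v .
\]
The integral has modulus at most $1$, because $\alpha\geqslant1$.

Next, $\min_rx_r=\min_{r\geqslant2}x_r-(\min_{r\geqslant2}x_r-x_1)_+$. This gives \eqref{eq:rec} with
\[
J_j=\int_{\Delta_j}\Big(\min_{r\geqslant2}v_r-v_1\Big)_+\prod_rv_r^{a_r-1}\dd\bm v .
\]
Where the integrand is nonzero, substitute $v_1=t\in(0,1/j)$ and $v_r=t+(1-jt)y_r$, with $\bm y=(y_2,\ldots,y_j)\in\Delta_{j-1}$. The Jacobian is $(1-jt)^{j-2}$, so
\[
J_j=\int_0^{1/j}t^{a_1-1}\Psi(t)\dd t,\qquad
\Psi(t)=(1-jt)^{j-1}\int_{\Delta_{j-1}}\min_{r\geqslant2}y_r\prod_{r=2}^jv_r^{a_r-1}\dd\bm y .
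\]
Let $D=t\,\mathrm{d}/\mathrm{d}t$. For $p\geqslant1$ and $r\geqslant2$ we have $|D^pv_r|=t|1-jy_r|\leqslant jv_r$. By the chain and product rules, for $p\leqslant j+1$,
\[
|D^pv_r^{a_r-1}|\leqslant C|a_r|^pv_r^{\alpha-1}\leqslant C|a_r|^p,\qquad |D^p\Psi|\leqslant C\prod_{r=2}^j|a_r|^{j+1}.
\]
Integrating by parts $j+1$ times, with no contribution from $t=0$, we get
\[
J_j=j^{-a_1}\sum_{p=0}^j\frac{(-1)^pD^p\Psi(1/j)}{a_1^{p+1}}+\frac{(-1)^{j+1}}{a_1^{j+1}}\int_0^{1/j}t^{a_1-1}D^{j+1}\Psi(t)\dd t .
\]
The terms with $p<j-1$ vanish. At $t=1/j$ all $v_r$ equal $1/j$, and $\int_{\Delta_{j-1}}\min_ry_r\dd\bm y=1/\{(j-1)(j-1)!\}$. Hence
\[
(-1)^{j-1}D^{j-1}\Psi(1/j)=\frac{j^{\,j-1-(a_2+\cdots+a_j)}}{j-1},
\]
and \eqref{eq:J} follows.
\end{proof}

By inclusion--exclusion,
\begin{equation}\label{eq:incl}
R(\bm x)=\sum_{\emptyset\neq I\subset\{1,\ldots,m\}}e_{|I|}\min_{r\in I}x_r,
\end{equation}
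where $e_j=(-1)^{j+1}$ for $j<m$ and $e_m=(-1)^{m+1}-1$. Thus only sets with $|I|\leqslant\ell$ contribute.

\begin{lemma}\label{lem:tame}
There are $C,h>0$ such that, for all $\alpha\in\mathcal J$ and $\bm\tau\in\mathbb R^m$,
\[
|\Lambda(\bm\tau)|+|\Lambda_0(\bm\tau)|\leqslant C\,|\Gamma(\alpha+\ii\tau_+)|\,\br{\tau_+}^\delta\prod_{r=2}^m\br{\tau_r}^h .
\]
\end{lemma}
\begin{proof}
Put $\Pi=\prod_{r\geqslant2}\br{\tau_r}$. By \eqref{eq:incl}, $\Lambda$ and $\Lambda_0$ are linear combinations, with bounded coefficients, of the terms $M_j((a_r)_{r\in I})\prod_{r\notin I}\Gamma(a_r)$ with $1\leqslant j=|I|\leqslant\ell$. Apply \eqref{eq:rec} when $1\in I$ and $j\geqslant2$. Then bound every remaining $M$ by the first assertion of Lemma \ref{lem:M}.

Each resulting term is at most the modulus of a product of gamma functions, possibly multiplied by $|J_j|\leqslant C\br{\tau_1}^{-j}\Pi^{j+1}$. The imaginary parts of the arguments add up to $\tau_+$. By the triangle inequality, the exponential factors in \eqref{eq:st1} therefore multiply to at most $e^{-\pi|\tau_+|/2}$.

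Exactly one gamma factor involves $\tau_1$; write it as $\Gamma(x+\ii y)$. The polynomial parts of the other factors are bounded by a power of $\Pi$. The ratios $\br y/\br{\tau_+}$ and $\br{\tau_1}/\br{\tau_+}$ lie in $[1/\Pi,\Pi]$. Finally, $x\in\{\alpha,\alpha+1\}$ if $J_j$ is absent, and $x=j\alpha+1$ if it is present. After division by $|\Gamma(\alpha+\ii\tau_+)|$, the term is thus at most $C\Pi^h\br{\tau_+}^p$ for a suitable $h$, where $p$ is $0$, $1$ or $(j-1)\alpha+1-j=(j-1)(\alpha-1)$. In each case $p\leqslant\delta$.
\end{proof}

\subsection{The linearized problem}

Put $e_*=-e_\ell\binom{m-1}{\ell-1}$, which equals $2$ for even $m$ and $\ell$ for odd $m$. Define
\[
\sigma(\alpha,t)=\frac{\Lambda(t,0,\ldots,0)}{\Gamma(\alpha+\ii t)\Gamma^{m-1}(\alpha)},\qquad
A(\alpha)=1-c(\alpha),\qquad
B(\alpha)=\frac{e_*\,\ell^{\,\ell-1-\ell\alpha}}{(\ell-1)\Gamma^{\ell-1}(\alpha)} .
\]

\begin{lemma}\label{lem:symbol}
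The functions $A$ and $B$ are smooth and positive on $\mathcal J$, and $B(\alpha_*)<A(\alpha_*)$. Uniformly for $\alpha\in\mathcal J$ and $t\geqslant1$,
\begin{equation}\label{eq:sigma}
\sigma(\alpha,t)=A(\alpha)\,\ii t+B(\alpha)\,(\ii t)^\delta\ell^{-\ii t}+O(t^{\delta-\nu}).
\end{equation}
\end{lemma}
\begin{proof}
Smoothness of $c$ follows by differentiating under the integral sign. With $\bar x=S(\bm x)/m$, we have $R^2(\bm x)\leqslant2\sum_r(x_r-\bar x)^2$. Hence $c(\alpha)\leqslant\sqrt{2(m-1)\alpha}/(m\alpha)\leqslant1/\sqrt2$, and $A>1/4$ on $\mathcal J$. On the other hand,
\[
B(\alpha_*)=\frac{e_*\,\ell^{-2-\nu}}{(\ell-1)\Gamma(1+\nu)^{1/\nu}},\qquad e_*\leqslant\ell .
\]
For $\ell=2$ this equals $1/4$. For $\ell\geqslant4$, log-convexity of $\Gamma$ gives $\Gamma(1+\nu)^{1/\nu}\geqslant e^{\Gamma'(1)}>1/2$, so $B(\alpha_*)\leqslant2/\{\ell(\ell-1)\}<1/4$.

To prove \eqref{eq:sigma}, insert \eqref{eq:incl} and $S=\sum_rx_r$ in the definition of $\sigma$. The sets $I$ with $1\notin I$ contribute $O(1)$, and $I=\{1\}$ contributes $A(\alpha)(\alpha+\ii t)$. By Lemma \ref{lem:M} and \eqref{eq:st2}, a set $I\ni1$ of size $j\geqslant2$ contributes
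\[
O(1)-\frac{e_j\,j^{\,j-1-j\alpha}}{(j-1)\Gamma^{j-1}(\alpha)}\,(\ii t)^{(j-1)(\alpha-1)}j^{-\ii t}\{1+O(1/t)\}.
\]
The $\binom{m-1}{\ell-1}$ such sets of size $\ell$ give the second term of \eqref{eq:sigma}. Everything else is $O(t^{\delta-\nu})$, because $\nu\leqslant\alpha-1$ and $\nu\leqslant1\leqslant\delta$.
\end{proof}

Set
\[
\rho(\alpha,t)=\frac{B(\alpha)}{A(\alpha)}\,t^{\delta-1},\qquad \Theta(\alpha,t)=1-\frac{\sigma(\alpha,t)}{A(\alpha)\,\ii t}.
\]
Then $\sigma=0$ exactly when $\Theta=1$, and \eqref{eq:sigma} becomes
\begin{equation}\label{eq:Theta}
\Theta(\alpha,t)=-\rho(\alpha,t)\exp\Big\{\ii\Big(\frac\pi2(\delta-1)-t\log\ell\Big)\Big\}\{1+O(t^{-\nu})\}.
\end{equation}
The next lemma finds a region where the equation $\Theta=1$ can be solved even after a small perturbation, while $\sigma$ stays away from zero at all higher multiples of the frequency. For a positive integer $K$ let
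\[
\omega_0=\frac{(2K+1)\pi}{\log\ell},\qquad
\mathcal R=\Big\{(\xi,\omega)\in\mathbb R^2:\ |\xi|\leqslant\frac1{(\log\omega_0)^2},\ |\omega-\omega_0|\leqslant\frac1{\log\ell}\Big\}.
\]

\begin{lemma}\label{lem:box}
Let $K$ be sufficiently large. Then the equation $\log\rho(\alpha,\omega)=\xi$ defines a continuous function $\alpha=\alpha(\xi,\omega)$ from $\mathcal R$ to $\mathcal J\cap(1,5/2]$. For all $(\xi,\omega)\in\mathcal R$ the following hold.
\begin{enumerate}
\item[(a)] $|\sigma(\alpha,N\omega)|\geqslant N^\delta$ for every integer $N\geqslant2$.
\item[(b)] If $\zeta\in\mathbb C$ and $|\zeta|\leqslant\omega_0^{-\nu}$, then $\Theta(\alpha,\omega)-\zeta$ has positive real part, and
\[
\Phi(\xi,\omega,\zeta):=\Big(\xi-\operatorname{Re}\Log\{\Theta(\alpha,\omega)-\zeta\},\ \omega+\frac{\operatorname{Im}\Log\{\Theta(\alpha,\omega)-\zeta\}}{\log\ell}\Big)\in\mathcal R .
\]
\end{enumerate}
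\end{lemma}
\begin{proof}
All limits are as $K\to\infty$ and are uniform on $\mathcal R$. Put $\kappa=\log\{A(\alpha_*)/B(\alpha_*)\}>0$. The function $\alpha\mapsto\log\rho(\alpha,\omega)$ has derivative $(\ell-1)\log\omega+O(1)>0$. It equals $-\kappa$ at the left end of $\mathcal J$ and $\log\omega+O(1)$ at the right end. So $\alpha(\xi,\omega)$ exists, is unique and is continuous. The quantity $(\delta-1)\log\omega=\xi+\log\{A(\alpha)/B(\alpha)\}$ is bounded. Hence $\alpha\to\alpha_*\leqslant2$, and then
\begin{equation}\label{eq:kappa}
(\delta-1)\log\omega_0\longrightarrow\kappa .
\end{equation}

(a) Let $\rho_N=\rho(\alpha,N\omega)$. By \eqref{eq:kappa}, for large $K$ and all $N\geqslant2$,
\[
\log\rho_N\geqslant\xi+(\delta-1)\log2\geqslant\frac\kappa{2\log\omega_0}.
\]
By \eqref{eq:Theta}, for large $K$ and all $N\geqslant2$,
\begin{align*}
|\sigma(\alpha,N\omega)|&=A(\alpha)N\omega\,|1-\Theta(\alpha,N\omega)|
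\geqslant A(\alpha)N\omega\rho_N\big(1-\rho_N^{-1}-C\omega_0^{-\nu}\big)\\
&\geqslant B(\alpha)(N\omega)^\delta\frac\kappa{4\log\omega_0}\geqslant N^\delta .
\end{align*}

(b) Put $\theta=\frac\pi2(\delta-1)-(\omega-\omega_0)\log\ell$, so that $|\theta|\leqslant1+o(1)<\pi/2$. Since $e^{-\ii\omega_0\log\ell}=-1$, \eqref{eq:Theta} gives $\Theta(\alpha,\omega)-\zeta=e^{\xi+\ii\theta}\{1+O(\omega_0^{-\nu})\}$. This number has positive real part, and its logarithm is $\xi+\ii\theta+O(\omega_0^{-\nu})$. Hence $\Phi(\xi,\omega,\zeta)=(O(\omega_0^{-\nu}),\,\omega_0+o(1))$, which lies in $\mathcal R$.
\end{proof}

\subsection{Construction of the mixtures}

\begin{theorem}\label{thm:main}
For every $m\geqslant2$ there are $\alpha\in(1,5/2]$, $\omega>0$ and a non-constant, positive, real-analytic, $2\pi$-periodic function $P$ such that the distribution $F$ with density
\begin{equation}\label{eq:f}
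f(x)=C_f\,x^{\alpha-1}e^{-x}P(\omega\log x),\qquad x>0,
\end{equation}
where $C_f$ is the normalizing constant, has the following properties.
\begin{enumerate}
\item[(i)] $\E[\hIG]=IG_m(F)$ for every $n\geqslant m$.
\item[(ii)] $F$ is a mixture of the distributions $\Gam(3,\lambda)$, $\lambda>1$.
\item[(iii)] $F$ is not a gamma distribution.
\end{enumerate}
There is a continuum of such distributions, no two of which differ only by scale.
\end{theorem}
\begin{proof}
Fix $K$ as in Lemma \ref{lem:box}, and let $\varepsilon\in(0,1)$ be small. Constants may now depend on $m$ and $K$, but on nothing else. With $h$ from Lemma \ref{lem:tame}, put
\[
w_j=\br j^{-h-2}e^{-\pi\omega_0|j|},\qquad j\in\mathbb Z .
\]
Let $\mathcal C$ be the set of all $(\xi,\omega,d,(p_j)_{j\geqslant2})$ such that $(\xi,\omega)\in\mathcal R$, $d\in[-\varepsilon,\varepsilon]$, $p_j\in\mathbb C$ and $|p_j|\leqslant\varepsilon w_j$. It is a compact convex subset of the product of $\mathbb R^3$ with the space of summable sequences. On $\mathcal C$, norm convergence is the same as coordinatewise convergence. To each point of $\mathcal C$ we attach $\alpha=\alpha(\xi,\omega)$ and
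\[
p_0=1,\qquad p_1=\varepsilon w_1,\qquad p_{-j}=\overline{p_j},\qquad P(y)=\sum_{j\in\mathbb Z}p_je^{\ii jy}.
\]
Then $P$ is real, real-analytic and non-constant. It is positive for small $\varepsilon$, since $|P-1|\leqslant C\varepsilon$.

\emph{Step 1: reduction to Fourier coefficients.} For $N\in\mathbb Z$ define
\begin{equation}\label{eq:EN}
\mathcal E_N=\sum_{\substack{\bm j\in\mathbb Z^m\\ j_1+\cdots+j_m=N}}p_{j_1}\cdots p_{j_m}\{\Lambda(\omega\bm j)-d\,\Lambda_0(\omega\bm j)\}.
\end{equation}
The series converges absolutely and uniformly on $\mathcal C$, so $\mathcal E_N$ is continuous there. Also $\mathcal E_{-N}=\overline{\mathcal E_N}$.

Let $F$ have density \eqref{eq:f}. The law $F_z$ rescaled by $1+z$ has density proportional to $x^{\alpha-1}e^{-x}P(\omega\log x-y)$, where $y=\omega\log(1+z)$. Expanding $P$ gives
\[
\int_{(0,\infty)^m}\big[R(\bm x)-\{c(\alpha)+d\}S(\bm x)\big]\prod_{r=1}^mx_r^{\alpha-1}e^{-x_r}P(\omega\log x_r-y)\dd\bm x=\sum_{N\in\mathbb Z}\mathcal E_Ne^{-\ii Ny}.
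\]
If $\mathcal E_N=0$ for all $N\geqslant0$, then $g(z)=c(\alpha)+d$ for all $z\geqslant0$, and (i) follows from \eqref{eq:bias}.

\emph{Step 2: the nonlinear terms.} Define continuous functions $q_N$ on $\mathcal C$ by
\begin{align*}
\mathcal E_0&=m\alpha\Gamma^m(\alpha)\,(q_0-d),\\
\mathcal E_N&=m\Gamma^{m-1}(\alpha)\Gamma(\alpha+\ii N\omega)\,\{\sigma(\alpha,N\omega)p_N+q_N\},\qquad N\geqslant1 .
\end{align*}
Note that $q_0$ is real. We claim that
\begin{equation}\label{eq:q}
|q_N|\leqslant C\varepsilon^2\br N^\delta w_N,\qquad N\geqslant0 .
\end{equation}
For $N=0$, the index $\bm j=\bm0$ in \eqref{eq:EN} gives exactly the term $-m\alpha\Gamma^m(\alpha)d$. For $N\geqslant1$, the indices with one nonzero entry give the term containing $\sigma$, together with $-mdp_N\Lambda_0(N\omega,0,\ldots,0)$. By Lemma \ref{lem:tame}, the contribution of the latter to $q_N$ obeys \eqref{eq:q}.

Every other index has at least two nonzero entries, so $|p_{j_1}\cdots p_{j_m}|\leqslant\varepsilon^2w_{j_1}\cdots w_{j_m}$. By symmetry, at the cost of a factor $m$, we may assume that $|j_1|=\max_r|j_r|$. Then $|j_1|\geqslant N/m$ and $\sum_r|j_r|\geqslant N$, whence
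\[
w_{j_1}\cdots w_{j_m}\leqslant m^{h+2}w_N\prod_{r=2}^m\br{j_r}^{-h-2}.
\]
By Lemma \ref{lem:tame}, these indices contribute to $\mathcal E_N$ at most
\[
C\varepsilon^2w_N\,|\Gamma(\alpha+\ii N\omega)|\,\br N^\delta\Big(\sum_{j\in\mathbb Z}\br j^{-2}\Big)^{m-1}
\]
in modulus. This proves \eqref{eq:q}.

\emph{Step 3: the fixed point.} Put $\zeta=q_1/\{A(\alpha)\,\ii\omega p_1\}$ and consider the map
\[
\big(\xi,\omega,d,(p_N)_{N\geqslant2}\big)\longmapsto
\Big(\Phi(\xi,\omega,\zeta),\ q_0,\ \Big(-\frac{q_N}{\sigma(\alpha,N\omega)}\Big)_{N\geqslant2}\Big).
\]
By \eqref{eq:q} and Lemma \ref{lem:box}(a),
\[
|\zeta|\leqslant C\varepsilon,\qquad |q_0|\leqslant C\varepsilon^2,\qquad |q_N/\sigma(\alpha,N\omega)|\leqslant C\varepsilon^2w_N\quad(N\geqslant2).
\]
Together with Lemma \ref{lem:box}(b), this shows that for all small $\varepsilon$ the map is well defined and sends $\mathcal C$ into itself. Each of its coordinates is continuous, so the map is continuous. By Schauder's theorem it has a fixed point.

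At a fixed point, $d=q_0$ and $\sigma(\alpha,N\omega)p_N+q_N=0$ for $N\geqslant2$. Moreover, $\Phi(\xi,\omega,\zeta)=(\xi,\omega)$ forces $\Theta(\alpha,\omega)-\zeta=1$, which is the equation $\sigma(\alpha,\omega)p_1+q_1=0$. Thus $\mathcal E_N=0$ for all $N\geqslant0$, and (i) holds.

\emph{Step 4: the mixing density.} Since $3-\alpha\in[1/2,2]$,
\[
x^{\alpha-3+\ii j\omega}=\frac1{\Gamma(3-\alpha-\ii j\omega)}\int_0^\infty v^{2-\alpha-\ii j\omega}e^{-vx}\dd v .
\]
By \eqref{eq:st1} and $\omega\leqslant3\omega_0/2$, we have $\sum_jw_j/|\Gamma(3-\alpha-\ii j\omega)|\leqslant C$. We may therefore sum under the integral sign:
\[
f(x)=C_f\int_0^\infty x^2e^{-(1+v)x}\,v^{2-\alpha}\widetilde P(v)\dd v,\qquad
\widetilde P(v)=\sum_{j\in\mathbb Z}\frac{p_j\,v^{-\ii j\omega}}{\Gamma(3-\alpha-\ii j\omega)} .
\]
The function $\widetilde P$ is real, and $\widetilde P\geqslant1/\Gamma(3-\alpha)-C\varepsilon>0$ for small $\varepsilon$. So $F$ is a mixture of the laws $\Gam(3,1+v)$ with the positive weight $2C_f(1+v)^{-3}v^{2-\alpha}\widetilde P(v)$. This weight integrates to $1$ by Tonelli's theorem, which proves (ii).

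\emph{Step 5: the laws are distinct and not gamma.} Since $P$ is bounded away from $0$ and $\infty$, the behavior of $f$ at $0$ and at $\infty$ determines the exponent $\alpha$ and the rate $1$. If $f$ were a gamma density, $P$ would thus be constant, contrary to $p_1\neq0$. This proves (iii). For the same reason, no non-trivial rescaling of $f$ has the form \eqref{eq:f}, and $f$ determines the periodic function $y\mapsto C_fP(\omega y)$. The least period of this function is $2\pi/\omega$, and the ratio of its first Fourier coefficient to its mean is $\varepsilon w_1$. Different values of $\varepsilon$ therefore give different laws.
\end{proof}

\begin{corollary}\label{cor:reg}
For the distributions constructed above, $\E[\hIG\mid\overline X]=IG_m(F)$ almost surely, for every $n\geqslant m$.
\end{corollary}
\begin{proof}
Since $g$ is constant, for all $z\geqslant0$,
\[
\E\big[\{\hIG-g(0)\}\,\overline X\,e^{-zn\overline X}\big]=L^n(z)\mu_z\{g(z)-g(0)\}=0 .
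\]
The claim follows from the uniqueness theorem for Laplace transforms of finite signed measures.
\end{proof}

\begin{remark}
Independence of the sample Gini coefficient and the sample mean does characterize the gamma family under smoothness conditions \citep{LS2022}, in the spirit of \cite{Lukacs1955}. Corollary \ref{cor:reg} shows that independence cannot be weakened to constant regression, even for real-analytic densities on $(0,\infty)$ with all moments finite. For $m=n=2$ it also shows that the function
\[
t\longmapsto\E\Big[\frac{|X_1-X_2|}{X_1+X_2}\ \Big|\ X_1+X_2>t\Big]
\]
of \cite{AL2017}, which \cite{IK2023} use to detect gamma distributions, can be constant for a non-gamma population.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The bias of the $m$th Gini index estimator satisfies sharp bounds at every sample size, with no assumption on the rates, and two-component gamma mixtures already approach these bounds. Among finite gamma mixtures, unbiasedness for all sample sizes singles out the gamma distributions. Among all gamma mixtures it does not.

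The distributions of Theorem \ref{thm:main} come from a fixed-point argument and are not given in closed form. They also depend on $m$. We do not know whether a single non-gamma density can give zero bias for all $m$ and $n$ at once. For fixed $m$, a description of all populations with identically zero bias also remains open.

\begin{thebibliography}{99}

\bibitem[Asmussen and Lehtomaa(2017)]{AL2017}
Asmussen, S. and Lehtomaa, J. (2017). Distinguishing log-concavity from heavy tails. \emph{Risks}, 5:10.

\bibitem[Baydil et al.(2025)]{Baydil2025}
Baydil, B., de la Pe\~na, V. H., Zou, H. and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics and Probability Letters}, 222:110376.

\bibitem[Chotikapanich and Griffiths(2008)]{CG2008}
Chotikapanich, D. and Griffiths, W. E. (2008). Estimating income distributions using a mixture of gamma densities. In \emph{Modeling Income Distributions and Lorenz Curves}. Springer, New York.

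\bibitem[Crandall and Rabinowitz(1977)]{CR1977}
Crandall, M. G. and Rabinowitz, P. H. (1977). The Hopf bifurcation theorem in infinite dimensions. \emph{Archive for Rational Mechanics and Analysis}, 67:53--72.

\bibitem[de la Pe\~na et al.(2025)]{DYZ2025}
de la Pe\~na, V. H., Yao, H. and Zou, H. (2025). A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.

\bibitem[Deltas(2003)]{Deltas2003}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Gavilan-Ruiz et al.(2024)]{GR2024}
Gavilan-Ruiz, J. M., Ruiz-G\'andara, \'A., Ortega-Irizo, F. J. and Gonzalez-Abril, L. (2024). Some notes on the Gini index and new inequality measures: the $n$th Gini index. \emph{Stats}, 7:1354--1365.

\bibitem[Hartley and Ross(1954)]{HR1954}
Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. \emph{Nature}, 174:270--271.

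\bibitem[Iwashita and Klar(2023)]{IK2023}
Iwashita, T. and Klar, B. (2023). A gamma tail statistic and its asymptotics. arXiv:2306.07577.

\bibitem[Kagan et al.(1973)]{KLR1973}
Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley, New York.

\bibitem[Karlin and Novikoff(1963)]{KN1963}
Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13:1251--1279.

\bibitem[Lin and Stoyanov(2022)]{LS2022}
Lin, G. D. and Stoyanov, J. M. (2022). New characterizations of the gamma distribution via independence of two statistics by using Anosov's theorem. arXiv:2207.11473.

\bibitem[Lukacs(1955)]{Lukacs1955}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\bibitem[Shih(2025)]{Shih2025}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma distribution. arXiv:2505.05080.

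\bibitem[Vila and Quintino(2026)]{VQ2026}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VSmix}
Vila, R. and Saulo, H. (2025a). Bias in Gini coefficient estimation for gamma mixture populations. \emph{Statistical Papers}, 66. arXiv:2503.00690.

\bibitem[Vila and Saulo(2025b)]{VSm}
Vila, R. and Saulo, H. (2025b). The $m$th Gini index estimator: unbiasedness for gamma populations. arXiv:2504.19381.

\bibitem[Vila and Saulo(2025c)]{VStilt}
Vila, R. and Saulo, H. (2025c). On the bias of the Gini estimator: Poisson and geometric cases, a characterization of the gamma family, and unbiasedness under gamma distributions. arXiv:2512.14983.

\bibitem[Vila and Saulo(2026)]{VSlin}
Vila, R. and Saulo, H. (2026). Bias analysis of a linear order-statistic inequality index estimator: unbiasedness under gamma populations. arXiv:2602.14861.

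\bibitem[Vila et al.(2026)]{VSQ2026}
Vila, R., Saulo, H. and Quintino, F. (2026). Income inequality estimation with gamma mixtures. arXiv:2607.05763.

\end{thebibliography}

\end{document}
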